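# Sharp Generalization Error of Quantized Compressive Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the nearest neighbor (NN) classifier trained on $k$ Gaussian random projections, each quantized with bin width $\Delta$. For an $L$-Lipschitz conditional probability, Li and Li bounded its risk by twice the Bayes risk, a sampling error decaying as $n^{-1/(k+1)}$, and a quantization error of order $L\Delta\sqrt k$. We determine the worst-case size of both errors on domains of intrinsic dimension $m$, whenever $k\ge Cm$. Measured against twice the Bayes risk, the quantization error is exponentially small in $k$ once $k\ge Cm(1+L\Delta)$. Measured against the limiting risk of the exact NN rule, it is of order $(L\Delta m/k)^2$. The sampling error is at most of order $Ln^{-1/m}$, and is smaller for short codes. Each term has a matching lower bound. As a consequence, for fixed $m$ and $L$, the NN rule on $O(\log n)$ sign bits reaches the Cover–Hart bound at rate $(\log n)^{m-1}/n$. The worst-case rate of the exact NN rule is only $n^{-1/m}$.

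## 1 Introduction

Nearest neighbor classifiers are often run on short codes instead of the original vectors. A common way to build the codes is to apply a random projection (RP) and keep a few bits of each coordinate. The exact NN rule has limiting risk at most twice the Bayes risk [1], and its finite sample error is controlled by covering numbers or the doubling dimension [8, 4]. We ask how much of this guarantee survives the encoding.

For full-precision projections, the question was studied by Kabán [7] and, for rules with many neighbors, by Reeve and Brown [12]. Related work treats voting within hash buckets [3] and NN rules over fixed feature maps [13]. The closest work is that of Li and Li [9], who gave two bounds for quantized projections. Their finite sample bound has a quantization error that grows with $k$, a defect they point out. Their second bound holds as $k\to\infty$ with $n$ fixed, and contains one term for every competing training point.

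There is also a geometric literature on quantized embeddings [11, 10, 6]. On structured sets of dimension $m$, sign codes resolve distances down to about $m/k$, up to logarithmic factors [10]. Cells of dithered uniform quantizers shrink at a similar rate [6]. Inserted into the usual NN argument, such estimates give at best a quantization error linear in the resolution. We show that the true error is much smaller.

**Contributions.** We replace the finite sample bound of [9] by one that is sharp in $n$, $k$, $\Delta$, $L$ and $m$, up to the values of the constants.

- Theorem 2 gives a quantization error that decays exponentially in $k$ relative to twice the Bayes risk, and quadratically relative to the limiting NN risk. It needs no dithering, allows saturation, and includes the 1-bit case.
- Corollary 1 shows that a code of logarithmic length attains twice the Bayes risk at a nearly $1/n$ rate.
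- Theorem 3 gives matching lower bounds, and shows that the exact NN rule cannot attain this rate.

## 2 Preliminaries

**Problem setting.** Let $\mathcal X$ be a compact subset of the unit sphere of $\mathbb R^d$. The training pairs $(x_1,y_1),\dots,(x_n,y_n)$ and the test pair $(x,y)$ are i.i.d. in $\mathcal X\times\{0,1\}$. The marginal $\nu$ of $x$ is arbitrary, and $\eta(x)=\Pr(y=1\mid x)$ is $L$-Lipschitz. The Bayes risk and the limiting risk of the exact NN rule [1] are
$$\mathcal L^*=E\min\{\eta(x),1-\eta(x)\},\qquad \mathcal L_\infty=2E[\eta(x)(1-\eta(x))]\le 2\mathcal L^*.$$
We write $\mathcal L_S$ for the error probability of the exact NN rule with $n$ samples, and $B(x,t)$ for a closed Euclidean ball.

**Quantized RP's.** Let $R=[r_1,\dots,r_k]\in\mathbb R^{d\times k}$ have i.i.d. $N(0,1)$ entries, independent of the data. A quantizer $Q$ has $M\ge2$ levels $\mu_1<\dots<\mu_M$ and finite *borders* $t_1<\dots<t_{M-1}$. It maps the bin $(t_{j-1},t_j]$ to $\mu_j$, with the two outer bins extended to infinity.

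The *code* of $x$ is $q(x)=Q(R^Tx)$, computed coordinatewise. A *cell* is the set of all points with a given code. Let $x_Q$ be the training point minimizing $\|q(x_i)-q(x)\|$, with ties resolved by the smallest index. The classifier $h_Q$ returns the label of $x_Q$. Its risk, averaged over the training sample, is
$$\mathcal L_Q=\Pr(h_Q(x)\ne y\mid R).$$

**Definition 1.** *(Regular quantizer) Let $0<\Delta\le1\le K$. The quantizer $Q$ is $(\Delta,K)$-regular if*

1. *consecutive borders are at least $\Delta$ apart;*
2. *every point of $[-1,1]$ is within $K\Delta$ of a border;*
3. *the jumps $\mu_{j+1}-\mu_j$ are within a factor $K$ of each other.*

A uniform quantizer whose equal bins, of width $\Delta\le1$, cover $[-1,1]$ is $(\Delta,1)$-regular. One with wider bins and a border in $[-2,2]$ is $(1,3)$-regular. The sign quantizer is $(1,1)$-regular. Every fixed quantizer, including each Lloyd–Max quantizer, is regular for some $(\Delta,K)$. Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

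**Definition 2.** *(Dimension) The set $\mathcal X$ has dimension at most $m$ if, for all $x\in\mathcal X$ and $0<s\le t$, any subset of $\mathcal X\cap B(x,t)$ with pairwise distances greater than $s$ has at most $(4t/s)^m$ points.*

This holds if the doubling dimension of $\mathcal X$ is at most $m$, as one sees by halving the radius $\lceil\log_2(2t/s)\rceil$ times.

## 3 Quantized Compressive Nearest Neighbor Classification

**Earlier finite sample analysis.** Let $\mathcal T=\{(u-v)/\|u-v\|:u\ne v\in\mathcal X\}$, let $N(\alpha,\mathcal T)$ be its $\alpha$-packing number, and put $\gamma=\int_0^1\sqrt{\log N(\alpha,\mathcal T)}\,d\alpha$. Building on [7], Li and Li stated the following bound. We quote it only for comparison.

**Theorem 1.** *[9, Theorem 3] Let $\omega,\delta\in(0,1)$. Let $Q$ be uniform with bin width $\Delta$ and range containing $[-\sqrt{1+\omega},\sqrt{1+\omega}]$. Suppose its borders cut this interval into pieces of maximal length $g_Q<2\sqrt{1+\omega}$. If $k\ge C\omega^{-2}(\gamma^2+\log(2/\delta))$, then with probability $1-\delta$,*
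$$\mathcal L_Q\le2\mathcal L^*+2\sqrt2\Big(\frac{L\Delta}{g_Q}\sqrt{\frac{1+\omega}{1-\omega}}\Big)^{\frac k{k+1}}(ne)^{-\frac1{k+1}}\sqrt k+\frac{2L\Delta\sqrt k}{\sqrt{1-\omega}}.\tag{1}$$

The dimension in Definition 2 is never much larger than $\gamma^2$.

**Proposition 1.** *If $\mathcal X$ has at least two points, it has dimension at most $100\gamma^2$.*

**Sharp finite sample analysis.** Define the *resolution* $\varepsilon$ and, for $A>0$, a sampling term and a quantization term:
$$\varepsilon=\frac{\Delta m}{k},\qquad S_A=\min\Big\{n^{-1/m},\ \frac{A^m}{n\,\varepsilon^{m-1}}\Big\},\qquad T_A=e^m\Big(1+\frac1{L\Delta}\Big)^{-k/A}.$$
Both $S_A$ and $T_A$ are nondecreasing in $A$. Our main result is the following.

**Theorem 2.** *Let $\mathcal X$ have dimension at most $m$, where $m\ge2$. Let $Q$ be $(\Delta,K)$-regular, $k\ge Cm$ and $n\ge1$. With probability at least $1-e^{-m}$ over $R$,*
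$$\mathcal L_Q\le2\mathcal L^*+CLS_C+T_C,\tag{2}$$
$$|\mathcal L_Q-\mathcal L_\infty|\le CLS_C+C\Big(\frac{L\Delta m}{k}\Big)^2.\tag{3}$$
*Both bounds also hold for $E_R\mathcal L_Q$ in place of $\mathcal L_Q$, with $e^{-ck}$ added to the right side.*

**Remark.** *Any upper bound on the dimension may serve as $m$, so confidence $1-\delta$ is obtained by taking $m\ge\log(1/\delta)$. If $L\Delta\ge1$, the term $e^{-ck}$ is absorbed by the last terms of (2) and (3).*

To compare with Theorem 1, take $m=\max\{100\gamma^2,\log(1/\delta)\}$. The condition on $k$ in Theorem 1, with a large enough constant, then gives $k\ge Cm$. Since $\mathcal L_\infty\le2\mathcal L^*$, the bound (3) alone implies (1) up to constant factors in the error terms. There are three gains.

1. The quantization error $L\Delta\sqrt k$ becomes the smaller of $C(L\Delta m/k)^2$ and $T_C$. Both decrease with $k$, uniformly in $n$. (The proof in [9] places the bins on $k^{-1/2}R^Tx$. On that reading its quantization error is of order $L\Delta$ in our units, which still does not decay.)
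2. The exponent of $n$ no longer deteriorates as projections are added, and the factor $\sqrt k$ disappears. Indeed $\min\{1,Ln^{-1/m}\}\le L^{k/(k+1)}n^{-1/(k+1)}$ for $k\ge m$.
3. The bound (3) is two-sided and uses the smaller benchmark $\mathcal L_\infty$.

The linear term in the resolution vanishes because of a symmetry. If the cell of $x$ contains a training point, then $x$ and $x_Q$ are independent draws from that cell, and first order changes of $\eta$ cancel. The remainder is quadratic. It is covered by the slack in the Cover–Hart inequality unless $\eta$ varies by a constant within the cell. The main work is to bound the sizes of cells and the probability that a cell is empty, without logarithmic losses.

The second entry of $S_C$ shows that short codes also reduce the sampling error.

**Corollary 1.** *In the setting of Theorem 2, suppose $L\Delta\ge1$ and take $k=\lceil C_*L\Delta(m+\log n)\rceil$, for a suitable $C_*=C_*(K)$. Then*
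$$E_R\mathcal L_Q\le2\mathcal L^*+\frac{(CL)^m}{n}\Big(1+\frac{\log n}{m}\Big)^{m-1}.$$

This is compatible with the usual nonparametric lower bounds, because the benchmark is $2\mathcal L^*$ rather than $\mathcal L^*$.

**Choice of $Q$.** The reconstruction levels enter only through $K$, so the order of the error is set by the spacing of the borders. A $b$-bit uniform quantizer on a fixed range has $\Delta\asymp2^{-b}$. Once $k\ge Cm$, one more bit per coordinate therefore has the same effect on (3) as doubling $k$. For $L\ge1$, Corollary 1 uses $O(L(m+\log n))$ bits per point with the sign quantizer, and $O((m+\log n)\log(2L))$ bits with $\Delta=1/L$.

## 4 Lower Bounds

Each of the terms $LS_C$, $T_C$ and $(L\varepsilon)^2$ is needed. The suprema below are over all distributions with $L$-Lipschitz $\eta$ on a set of dimension at most $m$.

**Theorem 3.** *Let $m\ge2$ be an integer, $d\ge m+1$, $n\ge7$, $L\ge1$ and $k\ge Cm$. For every $(\Delta,K)$-regular $Q$,*
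$$\sup\,(E_R\mathcal L_Q-2\mathcal L^*)\ge c\min\{1,\ LS_c+T_c\},\tag{4}$$
$$\sup\,(E_R\mathcal L_Q-\mathcal L_\infty)\ge c\min\{1,\ LS_c+(L\Delta m/k)^2\}.\tag{5}$$
*If moreover $k\le cL\Delta m$, some such distribution has $\mathcal L^*=0$ and $E_R\mathcal L_Q\ge1/4$. The exact NN rule satisfies*
$$\sup\,(\mathcal L_S-2\mathcal L^*)\ge c\min\{1,\ Ln^{-1/m}\}.\tag{6}$$

For $L\Delta\ge1$, Theorems 2 and 3 determine both worst-case expected errors, up to constant factors and the value of $A$ in $S_A$ and $T_A$. For $L\Delta<1$, they do so up to the additive term $e^{-ck}$. Corollary 1 and (6) together show that quantization can improve the worst-case excess over $2\mathcal L^*$ from $n^{-1/m}$ to $(\log n)^{m-1}/n$.

## 5 Concluding Remarks

The error of quantized compressive NN classification is governed by the resolution $\Delta m/k$. Its effect on the limiting risk is quadratic. Once it is below a constant multiple of $1/L$, its effect on the Cover–Hart bound is exponentially small. Refining the code beyond the length in Corollary 1 creates more empty cells, and the worst-case rate returns to that of exact NN. We have not optimized the constants, and we have not treated the linear models that are also studied in [9].

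## A Proofs of Theorems

We assume that $Q$ is $(\Delta,K)$-regular, that $\mathcal X$ has dimension at most $m\ge2$, and that $k/m$ exceeds a sufficiently large constant. In particular $\varepsilon\le\Delta\le1$. For a random variable $Z$, write $\|Z\|_{L^p}=(E|Z|^p)^{1/p}$.

Rescaling the levels does not change $h_Q$, so we take all jumps in $[\Delta,K\Delta]$. If $j$ borders separate the reals $u$ and $v$, then $(j-1)\Delta\le|u-v|$. Hence
$$j\Delta\le|Q(u)-Q(v)|\le K\big(|u-v|+\Delta\,\mathbb 1\{Q(u)\ne Q(v)\}\big).\tag{7}$$

### A.1 Technical Lemmas

Let $w(V)=E\sup_{v\in V}\langle g,v\rangle$, with $g$ standard Gaussian. We use three standard facts [14].

- *Concentration.* If $f$ is $\lambda$-Lipschitz, then $Ee^{f(g)-Ef(g)}\le e^{\lambda^2/2}$ and $\Pr(f(g)>Ef(g)+\lambda\sqrt{2u})\le e^{-u}$.
- *Chevet's inequality.* $E\sup_{v\in V}\|R^Tv\|\le C(w(V)+\sqrt k\sup_{v\in V}\|v\|)$.
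- *Dudley's inequality*, which with Definition 2 gives, for $x\in\mathcal X$,
$$w(\mathcal X\cap B(x,s))\le C\int_0^s\sqrt{m\log(4s/\alpha)}\,d\alpha\le Cs\sqrt m.\tag{8}$$

The first lemma keeps a fixed fraction of the coordinates away from saturation.

**Lemma A1.** *There is an event $G$, depending only on $R$, with $\Pr(G^c)\le e^{-ck}$, on which every $x\in\mathcal X$ has at least $k/10$ indices $i$ with $|r_i^Tx|\le1$.*

*Proof.* Let $Z=\sup_{x\in\mathcal X}\sum_i|r_i^Tx|$. Symmetrization, the contraction principle and (8) give
$$EZ\le k\sqrt{2/\pi}+2\sqrt k\,w(\mathcal X)\le0.85k.$$
Also $Z$ is $\sqrt k$-Lipschitz in $R$. Take $G=\{Z\le0.9k\}$ and apply concentration. ∎

The next lemma counts cells. Comparing distances to the borders with a local Gaussian width is an idea used in [11, 10]. Here we make the comparison for each possible code and sum the resulting probabilities.

**Lemma A2.** *Let $x$ be a unit vector, $s>0$, and $V\subset B(x,s)$ a nonempty compact set of unit vectors. Put*
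$$W=\sum_{\kappa\in q(V)}\exp\big(\#\{i:\kappa_i\ne q(x)_i\}\big).$$
*Then $|q(V)|\le W$ and $\|W\|_{L^2}\le e^{w(V)^2/(4s^2)}(1+Cs/\Delta)^k$.*

*Proof.* The first claim is immediate. Condition on $z=R^Tx$, and let $P$ be the orthogonal projection onto $x^\perp$. The matrix $PR$ is independent of $z$. For $v\in V$,
$$r_i^Tv-z_i=r_i^TPv-\tfrac12\|v-x\|^2z_i,\qquad \|Pv\|\le s,\qquad\tfrac12\|v-x\|^2\le s.$$

Fix a code $\kappa$ and let $J=\{i:\kappa_i\ne Q(z_i)\}$. For $i\in J$, let $d_i$ be the distance from $z_i$ to the bin of $\kappa_i$, and let $\sigma_i=\pm1$ be the direction of that bin. If $\kappa\in q(V)$, then
$$Z:=\sup_{v\in V}\sum_{i\in J}\sigma_ir_i^TPv\ \ge\ \sum_{i\in J}(d_i-s|z_i|).$$
Given $z$, the variable $Z$ has the law of $\sqrt{|J|}\sup_v\langle g,Pv\rangle$. Jensen's inequality gives $w(PV)\le w:=w(V)$. By concentration,
$$E[e^{Z/s}\mid z]\le e^{\sqrt{|J|}\,w/s+|J|/2}\le e^{w^2/(2s^2)+|J|}.$$
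Markov's inequality now yields
$$\Pr(\kappa\in q(V)\mid z)\le e^{w^2/(2s^2)}\prod_{i\in J}e^{1+|z_i|-d_i/s}.$$

Distinct bins not containing $z_i$ have distinct endpoints nearest to $z_i$. Put $f(u)=\sum_{j=1}^{M-1}e^{-|u-t_j|/(2s)}$. Minkowski's inequality, applied to the sum over $\kappa$, gives
$$E[W^2\mid z]^{1/2}\le e^{w^2/(4s^2)}\prod_{i=1}^k\big(1+e^{(3+|z_i|)/2}f(z_i)\big).\tag{9}$$

The borders are $\Delta$-separated, so $f\le2(1+2s/\Delta)$. For the same reason, $\psi(u)=e^{|u|-u^2/2}$ satisfies $\sum_j\psi(t_j+u)\le C/\Delta$ for all $u$. Therefore
$$E[e^{|z_i|}f(z_i)]\le\int e^{-|u|/(2s)}\sum_j\psi(t_j+u)\,du\le Cs/\Delta.$$
It follows that each factor of the product in (9) has second moment at most $(1+Cs/\Delta)^2$. The factors are independent, which proves the claim. ∎

For $x\in\mathcal X$, define
$$H(x,s)=\max\{\|q(v)-q(x)\|:v\in\mathcal X\cap B(x,s)\}.$$

**Lemma A3.** *Let $s\ge\varepsilon$ and $a=s+\Delta$. There is a constant $C_H$ such that, for all $u>0$,*
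$$\Pr\big(H(x,s)^2>C_Ha^2(ks/a+u)\big)\le2e^{-u}.$$

*Proof.* Let $V=\mathcal X\cap B(x,s)$. Since $m\le ks/\Delta$, Lemma A2 and (8) give $EW\le e^{Cks/\Delta}$. So, except with probability $e^{-u}$, every code in $q(V)$ differs from $q(x)$ in at most $Cks/\Delta+u$ coordinates.

By Chevet's inequality, (8) and concentration, $\sup_{v\in V}\|R^T(v-x)\|^2\le Cs^2(k+u)$ except with probability $e^{-u}$. When both bounds hold, (7) gives
$$H(x,s)^2\le C(ks^2+us^2+ks\Delta+u\Delta^2)\le C(ksa+ua^2).\qquad∎$$

**Lemma A4.** *There are constants $C_0,c_0$ with the following property. Let $s>0$, $a=s+\Delta$, and $x,v\in\mathcal X$ with $\tau=\|x-v\|\ge C_0s$. Then*
$$E\big[e^{-\|q(v)-q(x)\|^2/a^2}\mathbb 1_G\big]\le(1+\tau/a)^{-c_0k}.$$

*Proof.* Let $(U,V)=(r_1^Tx,r_1^Tv)$, which has correlation $\rho=1-\tau^2/2$. Put
$$I=\{u:|u|\le1+(K+1)\Delta\},\qquad \phi=E\big[e^{-(Q(U)-Q(V))^2/a^2}\,\big|\,U\in I\big].$$
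Given the index set $\{i:r_i^Tx\in I\}$, the columns of $R$ remain independent. On $G$ this set has at least $k/10$ elements. The expectation in the lemma is thus at most $\phi^{k/10}$, and it suffices to prove $\phi\le(1+\tau/a)^{-c}$. We use two estimates.

*A small ball estimate.* Let $u\ge\Delta$. Every closed subinterval of $[-1,1]$ of length $2K\Delta$ contains a border. If $|U|\le1-6Ku$ and $|U-V|\ge6Ku$, then at least $\lfloor2u/\Delta\rfloor>u/\Delta$ borders separate $U$ and $V$. By (7), and since $U-V\sim N(0,\tau^2)$ with $\tau\le2$,
$$\Pr(|Q(U)-Q(V)|\le u,\ U\in I)\le\Pr(|U-V|<6Ku)+\Pr(|U|>1-6Ku,\ U\in I)\le\frac{Cu}\tau.$$
As $\Pr(U\in I)\ge1/2$, this gives, for some constant $C_1\ge1$,
$$\phi\le C\sum_{j\ge0}e^{-j^2}\frac{(j+1)a}{\tau}\le\frac{C_1a}\tau.\tag{10}$$

*A crossing estimate.* At least $1/(K\Delta)$ borders $t$ satisfy $|t|\le1+K\Delta$. Let $\zeta=\min\{\tau,\Delta\}/2$. Attach to each such border the interval $(t,t+\zeta)$ if $t\ge0$, and $(t-\zeta,t)$ if $t<0$. These intervals are disjoint and lie in $I$.

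Suppose $t\ge0$ and $U=u\in(t,t+\zeta)$. Then $V\sim N(\rho u,1-\rho^2)$. If $\rho\le0$, we have $V\le t$ with probability at least $1/2$. If $\rho>0$, the mean is at most $t+\zeta$ and the variance is at least $\tau^2/2\ge\zeta^2$, so the probability is at least $\Pr(N(0,1)\le-1)$. The case $t<0$ is symmetric. The density of $U$ is at least $c$ on $I$, and therefore
$$\Pr(Q(U)\ne Q(V)\mid U\in I)\ge c\min\{1,\tau/\Delta\}.\tag{11}$$

Take $C_0=4C_1^2$. If $\tau\ge2C_1^2a$, then (10) gives $\phi\le(1+\tau/a)^{-1/2}$. Otherwise $s<a/2$, so $a<2\Delta$. In this case $\tau/a\le\min\{2C_1^2,\tau/\Delta\}$, and (7) and (11) give
$$1-\phi\ge c(1-e^{-1/4})\min\{1,\tau/\Delta\}\ge c'\tau/a.$$
Thus $\phi\le e^{-c'\tau/a}\le(1+\tau/a)^{-c'}$. ∎

We combine these lemmas by a decomposition into shells, as Indyk and Naor [5] did for linear maps. Define
$$D(x,s)=\sup\{\|v-x\|:v\in\mathcal X,\ \|q(v)-q(x)\|\le3H(x,s)\}.$$

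**Lemma A5.** *For $x\in\mathcal X$, $s\ge\varepsilon$ and $t\ge Cs$,*
$$\Pr(D(x,s)>t,\ G)\le\Big(1+\frac t{s+\Delta}\Big)^{-ck}.$$
*Moreover, $\|D(x,s)\mathbb 1_G\|_{L^{2m}}\le Cs$.*

*Proof.* Put $a=s+\Delta$, $p=s/a$, $\lambda=t/s$ and $\Gamma=\Gamma(t)=k\log(1+p\lambda)$. Fix
$$\theta=\min\{1,\ c_0/2,\ c_0/(64C_H)\},\qquad\Lambda=16/\theta.$$
We may assume $k\ge\Lambda m$ and $\lambda\ge\max\{C_0,4\Lambda^2,e^{1/\theta}\}$.

Concavity gives $\log(1+p\lambda)\ge p\log(1+\lambda)$, so $kp\le\theta\Gamma$. Next, $p\ge m/(2k)$, and $k\log(1+b/k)$ increases in $k$ for $b>0$. Hence $\Gamma\ge\Lambda m\log(1+\lambda/(2\Lambda))\ge\frac12\Lambda m\log\lambda$, that is,
$$e^{-\theta\Gamma/2}\le\lambda^{-4m}.\tag{12}$$

The shell $\{v\in\mathcal X:t<\|v-x\|\le2t\}$ contains an $s$-net $\mathcal N$ of itself with at most $(8\lambda)^m$ points. Put $b=a\sqrt{2C_H\theta\Gamma}$, so that $16b^2\le c_0a^2\Gamma/2$.

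- By Lemma A3 with $u=\theta\Gamma$, each $v\in\mathcal N\cup\{x\}$ satisfies $\Pr(H(v,s)>b)\le2e^{-\theta\Gamma}$.
- By Lemma A4 and Markov's inequality, each $v\in\mathcal N$ satisfies $\Pr(\|q(v)-q(x)\|\le4b,\ G)\le e^{-c_0\Gamma/2}\le e^{-\theta\Gamma}$.

If $G$ holds and none of these events occurs, every point of the shell has code distance greater than $3b\ge3H(x,s)$ from $x$. By (12), the total probability of the exceptional events is at most
$$5(8\lambda)^me^{-\theta\Gamma}\le\lambda^{-1}e^{-\theta\Gamma(t)/2}.$$
Summing over the shells with inner radii $t,2t,4t,\dots$ gives
$$\Pr(D(x,s)>t,\ G)\le e^{-\theta\Gamma(t)/2},$$
which is the first claim. By (12), this tail is at most $(t/s)^{-4m}$. Integrating it gives the moment bound. ∎

The last lemma converts geometry into risk. Given $R$ and $x$, draw $x'$ from $\nu$ conditioned on the cell of $x$, independently of the training sample. Given $R$, the law of $x'$ is again $\nu$. Let $\mathcal E$ be the event that the cell of $x$ contains no training point, and put
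$$\xi_1=E[\|x_Q-x'\|\mathbb 1_{\mathcal E}\mid R],\qquad\xi_2=E[\|x-x'\|^2\mid R],\qquad\xi_3=\Pr(\|x-x'\|>0.4/L\mid R).$$

**Lemma A6.** *For every $R$, we have $|\mathcal L_Q-\mathcal L_\infty|\le L\xi_1+L^2\xi_2$ and $\mathcal L_Q\le2\mathcal L^*+L\xi_1+\xi_3$.*

*Proof.* As in the classical analysis [1, 2], independent labels with means $u$ and $v$ disagree with probability
$$\ell(u,v)=u+v-2uv=u(1-u)+v(1-v)+(u-v)^2.\tag{13}$$
So $\mathcal L_Q=E[\ell(\eta(x),\eta(x_Q))\mid R]$. Let $\mathcal L'=E[\ell(\eta(x),\eta(x'))\mid R]$.

On $\mathcal E^c$, the point $x_Q$ is the first training point in the cell of $x$. Given $R$, $x$ and $\mathcal E^c$, it therefore has the same law as $x'$. Since $\ell$ is 1-Lipschitz in each argument,
$$|\mathcal L_Q-\mathcal L'|\le L\xi_1.$$
By (13), $\mathcal L'-\mathcal L_\infty=E[(\eta(x)-\eta(x'))^2\mid R]\in[0,L^2\xi_2]$. This proves the first claim.

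For the second, write $\bar u=\min\{u,1-u\}$ and $\sigma=\bar u+\bar v$. We show that $\ell(u,v)\le\sigma$ whenever $|u-v|\le0.4$. If $u$ and $v$ are on the same side of $1/2$, then $\ell(u,v)=\sigma-2\bar u\bar v$. Otherwise $\sigma=1-|u-v|\in[0.6,1]$, and
$$\ell(u,v)=1-\sigma+2\bar u\bar v\le1-\sigma+\sigma^2/2\le\sigma.$$
Thus $\ell(u,v)\le\bar u+\bar v+\mathbb 1\{|u-v|>0.4\}$ for all $u,v\in[0,1]$. Taking expectations gives $\mathcal L'\le2\mathcal L^*+\xi_3$. ∎

### A.2 Proof of Proposition 1

*Proof.* Let $N=N(1/8,\mathcal T)$. Monotonicity of packing numbers gives $\log N\le64\gamma^2$. Since $\mathcal T$ contains an antipodal pair, $\gamma^2\ge\log2$.

Take a $1/8$-net of $\mathcal T$ with at most $N$ points. Every point of $\mathcal X\cap B(x,t)$ is within $t/4$ of some $x+(jt/8)v$, with $j\in\{0,\dots,8\}$ and $v$ in the net. Recentering in $\mathcal X$ gives a cover by $9N$ balls of radius $t/2$. The doubling dimension is therefore at most $\log_2(9N)\le100\gamma^2$. ∎

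### A.3 Proof of Theorem 2

*Proof.* We bound the three quantities in Lemma A6.

*The terms $\xi_2$ and $\xi_3$.* Since $q(x')=q(x)$, we have $\|x-x'\|\le D(x,\varepsilon)$. Minkowski's integral inequality and Lemma A5 give
$$\|\xi_2\mathbb 1_G\|_{L^m}\le C\varepsilon^2.\tag{14}$$
If $0.4/L\ge C\varepsilon$, the tail bound of Lemma A5 gives
$$E[\xi_3\mathbb 1_G]\le\Big(1+\frac{0.2}{L\Delta}\Big)^{-ck}\le\Big(1+\frac1{L\Delta}\Big)^{-0.2ck}.$$
Otherwise $k/(L\Delta)=m/(L\varepsilon)\le Cm$, so $(1+1/(L\Delta))^k\le e^{Cm}$. In both cases,
$$E[\xi_3\mathbb 1_G]\le e^{Cm}\Big(1+\frac1{L\Delta}\Big)^{-ck}.\tag{15}$$

*The term $\xi_1$.* Let $r=\min_i\|x-x_i\|$. The pair $(x,r)$ is independent of $R$. We first recall the covering argument of [8]. For $t\le2$, the set $\mathcal X$ splits into at most $(16/t)^m$ pieces of diameter at most $t$. A piece of mass $p$ contains $x$ but no training point with probability $p(1-p)^n\le1/n$. So $\Pr(r>t)\le(16/t)^m/n$ for all $t>0$. As $m\ge2$, integration gives
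$$Er\le32n^{-1/m},\qquad E[r\mathbb 1\{r>\varepsilon\}]\le\frac{2\cdot16^m}{n\varepsilon^{m-1}}.\tag{16}$$

Suppose that $x$ and some training point both lie in $B(v,s)$, where $v\in\mathcal X$. Then $\|q(x_Q)-q(x)\|\le2H(v,s)$. Hence both $q(x_Q)$ and $q(x')$ are within $3H(v,s)$ of $q(v)$, and
$$\|x_Q-x'\|\le2D(v,s).\tag{17}$$
Apply this with $v=x$ and $s=\max\{r,\varepsilon\}$. By Minkowski's integral inequality, Lemma A5 and (16),
$$\|\xi_1\mathbb 1_G\|_{L^m}\le C(n^{-1/m}+\varepsilon).\tag{18}$$

For a second bound, split according to $r$. By the same application of (17), the event $\{r>\varepsilon\}$ contributes at most $CE[r\mathbb 1\{r>\varepsilon\}]$ to $E[\xi_1\mathbb 1_G]$.

For the event $\{r\le\varepsilon\}$, take an $\varepsilon$-net $\mathcal N\subset\mathcal X$ with at most $(8/\varepsilon)^m$ points. For $v\in\mathcal N$, let $N_v$ be the number of cells meeting $\mathcal X\cap B(v,\varepsilon)$. Lemma A2 and (8) give $\|N_v\|_{L^2}\le e^{Cm}$. The bound $p(1-p)^n\le1/n$, applied to each of these cells, gives
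$$\Pr(x\in B(v,\varepsilon),\ \mathcal E\mid R)\le N_v/n.$$
If $x\in B(v,\varepsilon)$ and $r\le\varepsilon$, then (17) applies with $s=2\varepsilon$. By Cauchy–Schwarz and Lemma A5, the contribution of $\{r\le\varepsilon\}$ is at most
$$\frac2n\sum_{v\in\mathcal N}E[D(v,2\varepsilon)\mathbb 1_GN_v]\le\frac{C\varepsilon e^{Cm}}n\Big(\frac8\varepsilon\Big)^m.$$
Together with (16), this yields
$$E[\xi_1\mathbb 1_G]\le\frac{C^m}{n\varepsilon^{m-1}}.\tag{19}$$

*Conclusion.* We have $\Pr(G^c)\le e^{-m}/5$. Apply Markov's inequality at level $e^{-m}/5$ to each of (14), (15), (18) and (19). This costs a factor at most $5e$ in the $L^m$ bounds, and $5e^m$ in the other two. So with probability at least $1-e^{-m}$, for some constants $C_2,C_3\ge1$,
$$\xi_1\le\min\Big\{C(n^{-1/m}+\varepsilon),\ \frac{C_2^m}{n\varepsilon^{m-1}}\Big\},\qquad\xi_2\le C\varepsilon^2,\qquad\xi_3\le e^{C_3m}\Big(1+\frac1{L\Delta}\Big)^{-ck}.$$
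If $\varepsilon\le C_2n^{-1/m}$, the first entry of the minimum is at most $Cn^{-1/m}$. Otherwise the second is at most $C_2n^{-1/m}$. Hence $\xi_1\le CS_C$. Since $\xi_3\le1$, we also have $\xi_3\le\xi_3^{1/C_3}\le T_C$. Lemma A6 now gives (2) and (3).

For the bounds in expectation, apply the same simplifications directly to $E[\xi_j\mathbb 1_G]$. The event $G^c$ contributes at most $e^{-ck}$, because risks lie in $[0,1]$. ∎

### A.4 Proof of Corollary 1

*Proof.* Since $L\Delta\ge1$, we have $\log(1+1/(L\Delta))\ge1/(2L\Delta)$. For large $C_*$, it follows that $k\ge Cm$, $T_C\le1/n$ and $e^{-ck}\le1/n$. Also $1/\varepsilon\le2C_*L(1+m^{-1}\log n)$. Insert this into the second entry of $S_C$, and use $L\ge1$. ∎

### A.5 Proof of Theorem 3

*Proof.* For $v\in\mathbb R^m$ with $\|v\|\le1/2$, let $F(v)=(v,\sqrt{1-\|v\|^2},0,\dots,0)$. Then
$$\|u-v\|\le\|F(u)-F(v)\|\le1.2\|u-v\|.$$
By volume comparison, and since $1+2.4t/s\le4t/s$ for $s\le t$, every subset of the image of $F$ has dimension at most $m$. Volume comparison also shows that a ball of radius $t$ in $\mathbb R^m$ contains at least $(t/\sigma)^m$ points with pairwise distances at least $\sigma$.

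We give three constructions. Since $\mathcal L_\infty\le2\mathcal L^*$, a lower bound on the excess over $2\mathcal L^*$ also applies to the excess over $\mathcal L_\infty$.

*Step 1: the quadratic term.* Let $\sigma=c_1\varepsilon$, where $c_1\le1/8$ is a small constant. Choose $N=4^m$ points in the ball of radius $4\sigma$ about the origin, pairwise at least $\sigma$ apart. Let $\mathcal X$ be their image under $F$, with $\nu$ uniform.

Then $\mathcal X\subset B(F(0),5\sigma)$ and $w(\mathcal X)\le5\sigma\sqrt{2\log N}$. For small $c_1$, Lemma A2 with $s=5\sigma$ gives
$$E|q(\mathcal X)|\le\sqrt N\,e^{Cc_1m}\le2^{3m/2}\le N/2.$$
Given $R$ and the sample, $x_Q$ is constant on each cell. Hence $\Pr(x_Q=x)\le E|q(\mathcal X)|/N\le1/2$.

Put $\beta=\min\{1,L\sigma\}$, and set $\eta=(1\pm\beta)/2$ with an independent fair sign at each point. Every such $\eta$ is $L$-Lipschitz, and $\eta(1-\eta)$ is constant. By (13), the average of $E_R\mathcal L_Q-\mathcal L_\infty$ over the signs is
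$$\tfrac12\beta^2\Pr(x_Q\ne x)\ge\beta^2/4.$$
Some choice of signs therefore gives an excess of at least $\beta^2/4\ge c\min\{1,(L\varepsilon)^2\}$.

If $L\varepsilon\ge1/c_1$, that is, $k\le c_1L\Delta m$, then $\beta=1$, $\mathcal L^*=0$ and $E_R\mathcal L_Q\ge1/4$. This proves the assertion following (5), and it proves (4) and (5) in this case. For the rest of the proof of (4) and (5), assume $L\varepsilon<1/c_1$.

*Step 2: the exponential term.* Put mass $1/2$ on each of two unit vectors at distance $\tau=1/L$, with opposite deterministic labels. Then $\mathcal L^*=0$, and $\mathcal L_Q=1/2$ whenever the two codes agree.

The two projections on $r_1$ can be written as $Z_1\pm Z_2$, with independent $Z_1\sim N(0,1-\tau^2/4)$ and $Z_2\sim N(0,\tau^2/4)$. They fall in different bins only if some border is within $|Z_2|$ of $Z_1$. The borders are $\Delta$-separated and $\operatorname{Var}Z_1\in[3/4,1]$. So, given $Z_2$, this has probability at most $C|Z_2|/\Delta$. One coordinate thus agrees with probability at least
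$$E(1-C|Z_2|/\Delta)_+\ge\max\big\{1-C\tau/\Delta,\ c\min\{1,\Delta/\tau\}\big\}\ge(1+\tau/\Delta)^{-C'}.$$
Consequently $E_R\mathcal L_Q\ge\frac12(1+1/(L\Delta))^{-C'k}$.

Our assumption gives $1/(L\Delta)>c_1m/k$, so $(1+1/(L\Delta))^k\ge(1+c_1)^m$. The factor $e^m$ in $T_c$ can therefore be absorbed into the exponent, and $E_R\mathcal L_Q\ge T_c/2$ for small $c$.

*Step 3: the sampling term.* We will fix a small constant $\theta\le1/4$, and then a large constant $C_4\ge1/\theta$. Let
$$\sigma=\max\{n^{-1/m}/8,\ C_4\varepsilon\},\qquad N=\min\{\lfloor n/7\rfloor,\ \lceil(8\sigma)^{-m}\rceil\}.$$
For $k/m$ large, $\sigma\le1/8$. Then $1\le(8\sigma)^{-m}\le n$, so $N\ge(8\sigma)^{-m}/14$ and $N+1\le(4\sigma)^{-m}$.

Choose $v_0,\dots,v_N$ in the ball of radius $1/4$ about the origin, pairwise at least $\sigma$ apart. For $j\ge1$, place mass $6/n$ at $u_j=F(v_j)$ and mass $1/(2n)$ at $u_j'=F(v_j+\theta\sigma e_1)$. Place the remaining mass at $F(v_0)$. We have $\theta\sigma\le\|u_j-u_j'\|\le2\theta\sigma$, and all other distances exceed $\sigma/2$.

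Let $\eta=\beta:=\min\{L\theta\sigma,1/200\}$ at $u_1,\dots,u_N$, and $\eta=0$ elsewhere. This function is $L$-Lipschitz, and $\mathcal L^*=E\eta(x)$.

By Lemmas A1 and A5 and Markov's inequality,
$$\Pr\big(D(u_j',2\theta\sigma)>\sigma/2\big)\le e^{-ck}+C\theta,\qquad\Pr\big(D(u_j,\varepsilon)\ge\theta\sigma\big)\le e^{-ck}+\frac C{\theta C_4}.$$
Choose $\theta$, then $C_4$, then the lower bound on $k/m$, so that both probabilities are at most $10^{-3}$.

Outside the first event, the query $u_j'$ returns $u_j$ whenever $u_j$ is sampled and $u_j'$ is not. Outside the second, $u_j$ is alone in its cell, so the query $u_j$ returns itself whenever it is sampled. Hence
$$\Pr(x_Q=u_j\mid x=u_j')\ge\tfrac12-e^{-6}-10^{-3}\ge0.49,\qquad\Pr(x_Q\ne u_j\mid x=u_j)\le e^{-6}+10^{-3}\le0.004.$$
By (13),
$$E_R\mathcal L_Q-2\mathcal L^*=E[\eta(x_Q)-\eta(x)-2\eta(x)\eta(x_Q)]\ge\frac Nn\big(0.245\beta-0.024\beta-12\beta^2\big)\ge\frac{N\beta}{10n}.$$

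If $\sigma=n^{-1/m}/8$, this is at least $c\min\{1,Ln^{-1/m}\}$. If $\sigma=C_4\varepsilon$, then $\beta\ge cL\varepsilon$ because $L\varepsilon<1/c_1$, and the excess is at least $cL(8C_4)^{-m}/(n\varepsilon^{m-1})$. In both cases it is at least $c\min\{1,LS_c\}$.

Steps 2 and 3 give (4), and Steps 1 and 3 give (5).

For (6), use the distribution of Step 3 with $\sigma=n^{-1/m}/8$ and $\theta=1/4$, for any $L$. In the data space, $u_j$ is always the closest other point to $u_j'$, and a sampled query always returns itself. The same calculation gives
$$\mathcal L_S-2\mathcal L^*\ge\frac{N\beta}{10n}\ge c\min\{1,Ln^{-1/m}\}.\qquad∎$$
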